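# The price of clustered barycenter design for policy evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered KL-barycenter design evaluates $N$ target policies in a stochastic bandit by partitioning them and sampling each cluster with the mean of its members. This article determines how much the best such design can lose against an unrestricted behavior policy. When the sample size is measured by the exponential of the KL divergence, the worst-case ratio is $\Theta(\log N)$. For every other Rényi order $\alpha$ it is $\Theta(N^{1-\min(\alpha,1/\alpha)})$. We also determine the ratio at every order for a fixed number of actions, where the KL answer is $\Theta(\log^*N)$. The general upper bounds are attained by a simple trimming algorithm. Combined with clipped importance weights, this algorithm selects an $\varepsilon$-optimal policy from any target set with $\widetilde O(n^*/\varepsilon+1/\varepsilon^2)$ samples. Here $n^*$ is the sample complexity of the best adaptive procedure for that set at accuracy $\varepsilon/36$. Neither the factor $1/\varepsilon$ nor the clipping can be removed.

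**Keywords:** stochastic bandit, policy selection, importance sampling, clustering, Rényi divergence.

## 1 Introduction

Importance sampling (IS) allows one dataset to serve many target distributions, at a cost set by their distance from the sampling distribution. The variance is governed by the second moment of the importance weights, and Hoeffding-type bounds by their maximum. When the log-weights are concentrated, the sample size needed for accurate estimation is roughly the exponential of the Kullback–Leibler (KL) divergence (Chatterjee and Diaconis, 2018).

Motivated by this last fact, Weissmann et al. (2025) proposed clustered KL-based policy evaluation (CKL-PE). It splits the targets into $M$ clusters and evaluates each cluster with samples from its KL-barycenter, the arithmetic mean of its members. They prove that $\widetilde O(M\sigma_{\mathrm c}^2/\varepsilon^2)$ samples suffice to select an $\varepsilon$-optimal policy, where $\sigma_{\mathrm c}$ is the largest importance weight within a cluster. Their experiments show that clustering can improve considerably on a single barycenter.

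This compares barycenter designs with one another. It does not say whether a good clustering exists. The center of a cluster cannot be chosen freely, and removing a badly covered policy moves the center, possibly away from other members. We therefore ask:

> *Q: If some behavior policy evaluates all targets efficiently, must some clustering do nearly as well with barycenters alone?*

For the KL divergence the answer is yes. Every target set has a partition into at most $\log_2(N+1)$ clusters in which each divergence to the barycenter exceeds the minimax divergence by at most $2$. The resulting loss of order $\log N$ cannot be avoided. Among the Rényi divergences, KL is the only one for which the loss is subpolynomial. In particular, $M\sigma_{\mathrm c}^2$ can be linear in $N$ for every clustering, even with two actions. The plain IS estimator can likewise need linearly many samples on easy target sets, and we show that clipping repairs this.

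**Outline.** Section 2 defines the price of clustered design and states the main theorem and the algorithm. Section 3 discusses earlier work. Sections 4 and 5 treat arbitrary and fixed action sets, and Section 6 derives guarantees for best-policy selection. Proofs not given in the text are in the appendix.

## 2 Problem formulation and approach

**Sample size of a behavior policy.** A policy is a probability distribution on a finite action set $\mathcal A$, and $\mathbf e_a$ denotes the point mass at $a$. If the support of $p$ contains that of $\pi$, we write $w=\pi/p$ and

$$
W_\alpha(\pi\Vert p):=\big(\mathbb E_\pi w^{\alpha-1}\big)^{1/(\alpha-1)},\qquad \alpha\in(0,1)\cup(1,\infty).
$$

The limiting cases are $W_1:=\exp(\mathbb E_\pi\log w)=\exp \mathrm D_{\mathrm{KL}}(\pi\Vert p)$ and $W_\infty:=\max_{a:\pi(a)>0}w(a)$. Thus $W_\alpha$ is the exponential of the Rényi divergence of order $\alpha$, and $1\le W_\alpha\le W_\infty$. The quantity $W_2$ is the second moment of the weight under $p$, and $W_{1/2}$ is an increasing function of the Hellinger distance.

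For targets $\Pi_N=(\pi_1,\dots,\pi_N)$, the cost of the best behavior policy is

$$
\mathrm{OPT}_\alpha:=\inf_q\max_i W_\alpha(\pi_i\Vert q),
$$

where $q$ ranges over the policies whose support contains those of all targets. By the redundancy–capacity theorem, $\log\mathrm{OPT}_1$ is the capacity of the channel $i\mapsto\pi_i$ (see van Erven and Harremoës, 2014). Moreover, $\mathrm{OPT}_\infty=\sum_a\max_i\pi_i(a)\le|\mathcal A|$, attained at $q\propto\max_i\pi_i$ (Shtarkov, 1987).

**Clustered barycenter design.** A cluster $S\subseteq\{1,\dots,N\}$ has barycenter and radius

$$
\bar\pi_S:=\frac1{|S|}\sum_{i\in S}\pi_i,\qquad r_\alpha(S):=\max_{i\in S}W_\alpha(\pi_i\Vert\bar\pi_S).
$$

Note that $\pi_i\le|S|\,\bar\pi_S$ for $i\in S$. In CKL-PE each cluster uses its own dataset, so the costs add. The best clustering costs

$$
\mathrm{CL}_\alpha:=\min\sum_{j=1}^M r_\alpha(K_j),
$$

where the minimum is over all partitions $K_1,\dots,K_M$ into any number of clusters.

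**Lemma 2.1.** *For every target set, $\mathrm{OPT}_\alpha\le\mathrm{CL}_\alpha$.*

*Proof.* Put $r_j=r_\alpha(K_j)$, $r=\sum_jr_j$ and $q=\sum_j(r_j/r)\bar\pi_{K_j}$. For $i\in K_j$ we have $\pi_i/q\le(r/r_j)\,\pi_i/\bar\pi_{K_j}$. Since $W_\alpha$ is monotone and homogeneous in the weight, $W_\alpha(\pi_i\Vert q)\le r$. ∎

**The price.** Let $\rho_\alpha(N,d)$ be the supremum of $\mathrm{CL}_\alpha/\mathrm{OPT}_\alpha$ over all families of $N$ policies on $d$ actions, and let $\rho_\alpha(N):=\sup_d\rho_\alpha(N,d)$. We allow repeated policies and zero probabilities. Requiring distinct, strictly positive policies gives the same suprema (Appendix A). As usual, $\log^*N$ is the number of times the logarithm must be applied to $N$ to reach a value at most $1$.

**Theorem 2.2.** *Fix $\alpha\in(0,\infty]$ and $d\ge2$. As $N\to\infty$, the prices have the following exact orders.*

| | $0<\alpha<1$ | $\alpha=1$ (KL) | $1<\alpha<\infty$ | $\alpha=\infty$ |
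|---|---|---|---|---|
| $\rho_\alpha(N)$ | $N^{1-\alpha}$ | $\log N$ | $N^{1-1/\alpha}$ | $N$ |
| $\rho_\alpha(N,d)$ | $1$ | $\log^*N$ | $\log\log N$ | $N$ |

*The implied constants depend only on $\alpha$ in the first row, and on $\alpha$ and $d$ in the second.*

**Clustering by trimming.** The first row is attained by repeatedly setting aside the worst-covered policy. The algorithm takes a score $D(\pi\Vert p)$, such as $W_\alpha$, and evaluates it $O(N^2)$ times. It needs neither rewards nor the optimal behavior policy.

> **Algorithm 1: Trimmed barycenter clustering**
>
> Set $T=\{1,\dots,N\}$. While $T\neq\emptyset$, perform the following round.
>
> 1. Set $m=|T|$ and $S_1=T$.
> 2. For $s=1,\dots,\lceil m/2\rceil$, let $i_s$ maximize $D(\pi_i\Vert\bar\pi_{S_s})$ over $i\in S_s$. Call the maximum $D_s$ and set $S_{s+1}=S_s\setminus\{i_s\}$.
> 3. Output as the next cluster a set $S_s$ with the smallest $D_s$, and delete it from $T$.

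A round leaves at most $(m-1)/2$ policies, so it at least halves $|T|+1$. Hence there are $M\le\log_2(N+1)$ clusters, and round $j$ starts with $m\le2^{1-j}N$ policies.

## 3 Related Work

**Behavior policy design.** The closest work is Weissmann et al. (2025). Their lower bound concerns a single barycenter, on a target set that two clusters handle perfectly. Our lower bounds hold for all clusterings.

Dann et al. (2023) evaluate several policies by reusing on-policy samples. Chen et al. (2025) optimize a second-moment criterion over mixtures of the targets, and Dragazis et al. (2026) develop this approach for linear bandits. Beh and Morio (2026) characterize optimal unrestricted sampling densities for several expectations, and observe that these need not be mixtures of the individual optima. Regret bounds for a given policy set are known in terms of $\mathrm{OPT}_\infty$ (McMahan and Streeter, 2009) and of a $\chi^2$-capacity (Eldowa et al., 2024). To our knowledge, the loss of the best clustered design has not been studied. Lemma 2.1 is the familiar pooling idea of multiple importance sampling (Veach and Guibas, 1995).

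**Clustering and covering of distributions.** Bregman clustering (Banerjee et al., 2005) minimizes the average divergence to cluster means, whereas we must control every member. KL coverings control every member but choose their centers freely; see Compton et al. (2026) for recent bounds. For a fixed alphabet their size does not depend on $N$, and Section 5 shows that this fails for barycenters. Shulman and Feder (2004) study the mutual information lost by a uniform channel input, which is again an average criterion.

Algorithm 1 adapts greedy peeling for dense subgraphs (Charikar, 2000). Its analysis compares cumulative mass with a fixed reference distribution, as in the coverability arguments of Xie et al. (2023).

**Off-policy evaluation.** Weight clipping is a standard device, analyzed by Ionides (2008). For one target and a given behavior policy, Ma et al. (2022) prove that a switching estimator is minimax optimal. Section 6 similarly matches an upper bound to a two-point testing bound. Our addition is that a few barycenters can stand in for the sampling distribution of any competing procedure.

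## 4 Clustered Design on Arbitrary Action Sets

Let $\theta:=1-\min(\alpha,1/\alpha)$, with $\theta=1$ for $\alpha=\infty$.

### 4.1 Upper bound

The key fact is that the policies set aside in one round cannot all be covered much worse by their barycenters than by a fixed policy $q$.

**Lemma 4.1.** *Let $q$ be any policy, and let $g:(0,\infty]\to[0,\infty)$ be nonincreasing and integrable on $(0,1)$, with $g(\infty)=0$. For any score, every round of Algorithm 1 has a step $s\le\lceil m/2\rceil$ with*

$$
\mathbb E_{\pi_{i_s}}\,g\big(\bar\pi_{S_s}/q\big)\le2\int_0^1g(x)\,dx .
$$

*Proof.* Let $G(x)=\int_0^xg$, which is concave and nondecreasing. Put $\mu_s=\frac1m\sum_{i\in S_s}\pi_i$, so that $\mu_s\le\bar\pi_{S_s}$ and $\mu_s-\mu_{s+1}=\pi_{i_s}/m$. Only actions where $q$ and $\pi_{i_s}$ are positive contribute to the expectation. At each of them, monotonicity of $g$ gives

$$
\frac{\pi_{i_s}}m\,g\Big(\frac{\bar\pi_{S_s}}q\Big)\le(\mu_s-\mu_{s+1})\,g\Big(\frac{\mu_s}q\Big)\le q\Big[G\Big(\frac{\mu_s}q\Big)-G\Big(\frac{\mu_{s+1}}q\Big)\Big].
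$$

Sum over actions and steps. The right side telescopes to at most $\mathbb E_qG(\mu_1/q)$, which is at most $G(1)$ by Jensen's inequality. Thus the $\lceil m/2\rceil$ expectations sum to at most $mG(1)$. ∎

**Theorem 4.2.** *For every $\alpha\in(0,\infty]$, Algorithm 1 with score $W_\alpha$ returns $M\le\log_2(N+1)$ clusters with*

$$
r_\alpha(K_j)\le13\,(2^{1-j}N)^\theta\,\mathrm{OPT}_\alpha .
$$

*For $\alpha=1$, every $i\in K_j$ satisfies*

$$
\mathrm D_{\mathrm{KL}}(\pi_i\Vert\bar\pi_{K_j})\le\inf_q\max_k\mathrm D_{\mathrm{KL}}(\pi_k\Vert q)+2 .
$$

*Consequently $\rho_1(N)\le e^2\log_2(N+1)$, and $\rho_\alpha(N)\le13N^\theta/(1-2^{-\theta})$ for $\alpha\ne1$.*

The proof is in Appendix B.1.

### 4.2 Lower bounds

**Theorem 4.3.** *For all $N$, we have $\rho_1(N)\ge\frac1{30}\big\lfloor\frac1{25}\log_2N\big\rfloor$.*

The construction, given in Appendix B.2, arranges the targets in levels of geometrically growing size. A policy from a small level puts mass at least of order $1/k$ on actions that $k$ given larger levels miss entirely. Summing over $k$ shows that merging $F$ levels adds at least $\log F-O(1)$ to its divergence. This cancels the saving from using fewer clusters.

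The main difficulty is that a cluster may contain arbitrary fractions of the levels. We therefore let each of the relevant actions be used by at most one policy per level, so that a few members of a large level cannot substitute for all of it.

The other orders need only simple examples, which are analyzed in Appendix B.3.

**Proposition 4.4.** *For finite $\alpha\ne1$, we have $\rho_\alpha(N)\ge2^{-1-1/|\alpha-1|}N^\theta$. The two-action policies $\pi_i=(2^{-i},1-2^{-i})$ satisfy $\mathrm{OPT}_\infty\le2$ and $\mathrm{CL}_\infty\ge N/2$.*

Since $M\sigma_{\mathrm c}^2\ge M\sigma_{\mathrm c}\ge\mathrm{CL}_\infty$, every clustering of the last example has $M\sigma_{\mathrm c}^2\ge N/2$. The results of this section prove the first row and the last column of Theorem 2.2.

## 5 Clustered Design on a Fixed Action Set

With $d$ actions we have $1\le\mathrm{OPT}_\alpha\le d$, so it suffices to determine the worst-case order of $\mathrm{CL}_\alpha$.

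### 5.1 Upper bound

We divide the possible probabilities into scales. Grouping policies that have the same scale at every action would give a number of clusters exponential in $d$. The next lemma avoids this by letting different members of a cluster cover different actions.

**Lemma 5.1.** *Suppose that every policy $i$ has a label $\ell_i(a)\in\{0,\dots,L\}$ for each of the $d$ actions. Then there is a partition into at most $dL+1$ clusters with the following property. For every cluster $S$ and action $a$, at least $|S|/d$ members attain $\min_{i\in S}\ell_i(a)$.*

*Proof.* Among the unassigned policies, let $u_a$ be the smallest label at $a$, and let $F_a$ be the set attaining it. Put $f=\min_a|F_a|\ge1$. Choose $f$ members of each $F_a$ and take their union as the next cluster. It has at most $df$ members, so it has the stated property. Removing it exhausts some $F_a$. If any policies remain, the integer $\sum_au_a\in[0,dL]$ therefore increases strictly. ∎

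**Theorem 5.2.** *For $N\ge3$ policies on $d$ actions:*

- *if $\alpha<1$, then $\mathrm{CL}_\alpha\le d^{1+1/(1-\alpha)}$;*
- *if $\alpha=1$, then $\mathrm{CL}_1\le ed^2(d\log^*N+1)$;*
- *if $1<\alpha<\infty$, then $\mathrm{CL}_\alpha=O_\alpha\big(d^{2+1/(\alpha-1)}\log\log N\big)$.*

### 5.2 Lower bound

**Proposition 5.3.** *We have $\rho_1(N,2)=\Omega(\log^*N)$, and $\rho_\alpha(N,2)=\Omega_\alpha(\log\log N)$ for $1<\alpha<\infty$.*

Both results are proved in Appendix C. The price is at least $1$ by Lemma 2.1, and it is nondecreasing in $d$ because unused actions change nothing. This completes Theorem 2.2.

**Remark 5.4.** Weissmann et al. split the samples equally among clusters, which corresponds to the cost $M\max_jr_\alpha(K_j)$. The KL column and the second row of Theorem 2.2 also hold for this cost, since their upper bounds control $M$ and the largest radius separately.

## 6 Best-policy selection using trimmed clusters

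Now let each action have an unknown reward distribution on $[0,1]$ with mean $Q(a)$. A policy has value $v(\pi)=\mathbb E_\pi Q$, and a selected target $\widehat\pi$ has regret $\mathcal R(\widehat\pi)=\max_iv(\pi_i)-v(\widehat\pi)$.

For a given target set, let $n^*(\varepsilon)$ be the least $n\ge1$ such that some procedure with $n$ samples achieves $\mathbb P(\mathcal R(\widehat\pi)\le\varepsilon)\ge3/4$ in every bandit. This procedure knows the targets, may be randomized, and may choose arbitrary actions adaptively.

As a score we use the clipping level

$$
\tau_\varepsilon(\pi\Vert p):=\min\big\{\tau>0:\ \mathbb E_\pi\min(1,w/\tau)\le\varepsilon/2\big\}.
$$

> **Algorithm 2: Best-policy selection with trimmed clusters**
>
> 1. Run Algorithm 1 with score $\tau_\varepsilon$, and set $\tau_j=\max_{i\in K_j}\tau_\varepsilon(\pi_i\Vert\bar\pi_{K_j})$.
> 2. For each $j$, draw $n_j=\lceil20\tau_j\varepsilon^{-1}\log(2N/\delta)\rceil$ action–reward pairs $(A_t,R_t)$ using $\bar\pi_{K_j}$.
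> 3. For $i\in K_j$, compute $\widehat v(\pi_i)=\frac1{n_j}\sum_t\min\{\pi_i(A_t)/\bar\pi_{K_j}(A_t),\,\tau_j\}\,R_t$ from these pairs.
> 4. Return a target $\widehat\pi$ that maximizes $\widehat v$.

**Theorem 6.1.** *Let $N\ge2$ and $\varepsilon,\delta\in(0,1)$. For every target set and every bandit, Algorithm 2 satisfies $\mathbb P(\mathcal R(\widehat\pi)\le\varepsilon)\ge1-\delta$. For an absolute constant $C$, it uses at most*

$$
C\log N\,\log\frac N\delta\cdot\min\left\{\frac{n^*(\varepsilon/36)}{\varepsilon}+\frac1{\varepsilon^2},\ \ \frac{\mathrm{OPT}_\infty\log(e/\varepsilon)}{\varepsilon^2}\right\}
$$

*samples.*

At fixed accuracy, the first term shows that clustered barycenters compete with all adaptive procedures on every target set, up to logarithmic factors and a constant factor in the accuracy. For the second term, Lemma 2.1 gives $\mathrm{OPT}_\infty\le M\sigma_{\mathrm c}$ for every clustering. For bounded rewards, the guarantee is therefore never worse than $M\sigma_{\mathrm c}^2/\varepsilon^2$ by more than logarithmic factors. On the two-action example of Proposition 4.4, it is polylogarithmic in $N$ rather than linear.

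Both the factor $1/\varepsilon$ and the change of estimator are needed.

**Proposition 6.2.** *Let $\varepsilon\in(0,1/2]$ and $N\ge1/\varepsilon$.*

*(a) There is a target set with $n^*(\varepsilon/36)=O(N)$ for which the following holds. Any procedure that draws its actions from mixtures of the targets, even adaptively, needs at least $N/(8\varepsilon)$ samples to achieve $\mathbb P(\mathcal R(\widehat\pi)\le\varepsilon)\ge3/4$ in every bandit.*

*(b) There are a target set with $n^*(\varepsilon/36)=O(\varepsilon^{-2})$ and a bandit for which the following holds. For every clustering and all sample sizes $n_j\ge1$ with $\sum_jn_j\le\varepsilon N/288$, CKL-PE without clipping has $\mathbb P(\mathcal R(\widehat\pi)>\varepsilon)\ge\varepsilon/288$.*

The proofs are in Appendix D. On the target set in (b), every mixture $q$ of the targets has $\max_iW_2(\pi_i\Vert q)\ge\varepsilon(N-1)/72$. The second-moment complexity of Chen et al. (2025), specialized to bandits, is thus also linear in $N$ there. The sample size of Algorithm 2 is polylogarithmic in $N$.

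## 7 Conclusion

We answered Question Q at every Rényi order. In the KL sense a good clustering always exists, trimming finds one, and the loss of order $\log N$ is sharp. For the second moment and the maximal weight, a good clustering need not exist. Clipping nevertheless yields a selection guarantee that requires no similarity among the targets.

Some questions remain. The example behind Theorem 4.3 has $N^{O(\log N)}$ actions, and we have not determined the price when $d$ and $N$ grow together. We also do not know whether both logarithmic factors in $N$ in Theorem 6.1 are necessary. The constants are not optimized, and we have not tested the algorithms numerically.

## A Additional details of Section 2

For $i\in S$ and $\pi_i(a)>0$, the weight $w=\pi_i/\bar\pi_S$ satisfies $\pi_i(a)\le w(a)\le N$. Hence the summands $\pi_i(a)w(a)^{\alpha-1}$ and $\pi_i(a)\log w(a)$ tend to zero with $\pi_i(a)$. It follows that $\mathrm{CL}_\alpha$ is continuous in $\Pi_N$ for finite $\alpha$. For $\alpha=\infty$ it is lower semicontinuous, since small perturbations can only enlarge supports.

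The infimum defining $\mathrm{OPT}_\alpha$ may be restricted to strictly positive $q$, by mixing with the uniform policy. It is then an infimum of continuous functions, and so is upper semicontinuous.

The ratio $\mathrm{CL}_\alpha/\mathrm{OPT}_\alpha$ is therefore lower semicontinuous. Its supremum is unchanged on the dense set of families of distinct, strictly positive policies.

## B Proofs of Section 4

From now on, $\beta:=|\alpha-1|$ and $\log_+x:=\max(\log x,0)$.

### B.1 Proof of Theorem 4.2

Fix a round with $m$ remaining policies and a policy $q$ as in the definition of $\mathrm{OPT}_\alpha$. Put $t=m^\theta\ge1$. The function $g(x)=\log_+(1/(tx))$ has integral $1/t$ over $(0,1)$. Lemma 4.1 gives a step at which $\pi=\pi_{i_s}$ and $p=\bar\pi_{S_s}$ satisfy

$$
\mathbb E_\pi\log_+(z/t)\le2/t,\qquad z:=q/p. \tag{1}
$$

Write $u=\pi/q$, so that $w=\pi/p=uz\le m$. Let $W=W_\alpha(\pi\Vert p)\le m$ and $V=W_\alpha(\pi\Vert q)\ge1$. The cluster output in this round has radius at most $W$. It suffices to show $W\le e^{5/2}tV$, with $e^2$ in place of $e^{5/2}$ for $\alpha=1$, and then take the infimum over $q$.

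For $\alpha=\infty$ we have $W\le m=t$. For $\alpha=1$ we have $t=1$, and (1) gives $\log W=\log V+\mathbb E_\pi\log z\le\log V+2$.

In the remaining cases, let $h=\max\{0,1-(t/z)^\beta\}\in[0,1]$. The inequality $1-e^{-x}\le x$ gives $h\le\beta\log_+(z/t)$. Therefore

$$
1-h\le(t/z)^\beta,\qquad\mathbb E_\pi h\le2\beta/t. \tag{2}
$$

*Case $1<\alpha<\infty$.* By (2),

$$
w^\beta=w^\beta(1-h)+w^\beta h\le(tu)^\beta+m^\beta h .
$$

Take expectations and use $m^\beta=t^{\beta+1}$ to obtain

$$
W^\beta\le t^\beta(V^\beta+2\beta)\le(tV)^\beta(1+2\beta).
$$

Hence $W\le e^2tV$.

*Case $0<\alpha<1$.* By (2), $u^{-\beta}\le t^\beta w^{-\beta}+u^{-\beta}h$. Since $\alpha+\beta=1$, $\mathbb E_\pi u^{-1}\le1$ and $h^{1/\alpha}\le h$, Hölder's inequality yields

$$
\mathbb E_\pi[u^{-\beta}h]\le(\mathbb E_\pi u^{-1})^\beta(\mathbb E_\pi h^{1/\alpha})^\alpha\le(2\beta/t)^\alpha .
$$

Here $t=m^\beta$, so $t^{-\alpha}=(t/m)^\beta\le(t/W)^\beta$. Consequently

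$$
V^{-\beta}\le(t/W)^\beta\big(1+(2\beta)^\alpha\big),
$$

and thus $W\le tV\exp\big((2\beta)^\alpha/\beta\big)$. Finally, $(2\beta)^\alpha/\beta=2(2\beta)^{-\beta}\le2e^{1/(2e)}<5/2$.

Since $e^{5/2}<13$ and $m\le2^{1-j}N$ in round $j$, the radius bounds follow. Summing over $j$ gives the bounds on the price. ∎

### B.2 Proof of Theorem 4.3

**Step 1: the policies.** Let $J=\lfloor\frac1{25}\log_2N\rfloor$, which we may assume is positive, and let $B=2^{12}$. Choose disjoint index sets $L_1,\dots,L_J$, called levels, of sizes $N_l=B^{J+l}$. This is possible because $\sum_lN_l\le2B^{2J}\le N$. Divide $L_l$ into $G_l=B^{J-l}$ groups of equal size. Note that $N_lG_l=B^{2J}$ for every $l$.

The action set is a disjoint union $\mathcal A'\cup\mathcal A''\cup\{\star\}$. We describe the first two parts through distributions $q'$ and $q''$ on them.

- An action in $\mathcal A'$ is a tuple $(\kappa,x_1,\dots,x_J)$. Under $q'$, the variable $\kappa\in\{1,\dots,2J\}$ satisfies $\mathbb P(\kappa\ge k)=1/k$ for $k\le 2J$. Given $\kappa$, the $x_l$ are independent. Each $x_l$ is a uniform member of $L_l$ with probability $1/\kappa$, and a blank symbol otherwise.
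- An action in $\mathcal A''$ is a tuple $(y_1,\dots,y_J)$. Under $q''$, the $y_l$ are independent, and $y_l$ is a uniformly chosen group of $L_l$.

For $i\in L_j$, define

$$
\pi_i=\tfrac12\pi_i'+\tfrac12\pi_i'',\qquad\pi_i'=\kappa N_j\mathbf 1\{x_j=i\}\,q',\qquad\pi_i''=G_j\mathbf 1\{i\in y_j\}\,q''.
$$

Both $\pi_i'$ and $\pi_i''$ are probability distributions. Each fixes coordinate $j$ and preserves the joint law of all other coordinates, including $\kappa$. For indices outside the levels, set $\pi_i=\mathbf e_\star$.

**Step 2: a good behavior policy.** We have

$$
\mathbb E\log\kappa=\sum_{k=2}^{2J}\frac1k\log\frac k{k-1}\le\sum_{k\ge2}\frac1{k(k-1)}=1 .
$$

Take $q=\frac14q'+\frac14q''+\frac12\mathbf e_\star$. For $i\in L_j$,

$$
\mathrm D_{\mathrm{KL}}(\pi_i\Vert q)=\log2+\tfrac12\mathbb E\log\kappa+\tfrac12\log(N_jG_j).
$$

The other targets have divergence $\log2$. Thus

$$
\mathrm{OPT}_1\le2\sqrt e\,B^J. \tag{3}
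$$

**Step 3: reduction to one cluster.** For a cluster $S$, put $f_l=|S\cap L_l|/N_l\in[0,1]$ and $F=\sum_lf_l$. We claim that

$$
r_1(S)\ge B^JF/9. \tag{4}
$$

Over any partition the values of $F$ sum to $J$. So (3) and (4) give a ratio of at least $J/(18\sqrt e)\ge J/30$, as required.

To prove (4), assume $F>0$. Let $j$ be the lowest level that meets $S$, and fix $i\in S\cap L_j$. Then $|S|\ge\sum_lf_lN_l\ge FN_j$. Define

$$
Y=\frac1{|S|}\sum_lN_l\mathbf 1\{x_l\in S\},\qquad Z=\frac1{|S|}\sum_lG_l\,|S\cap y_l| .
$$

On the support of $\pi_i$, the weight $\pi_i/\bar\pi_S$ equals $N_j/Y$ in $\mathcal A'$ and $G_j/Z$ in $\mathcal A''$. From here on, $Y$ has its law under $\pi_i'$ and $Z$ has its law under $\pi_i''$. We obtain

$$
\mathrm D_{\mathrm{KL}}(\pi_i\Vert\bar\pi_S)=J\log B-\tfrac12\mathbb E\log Y-\tfrac12\mathbb E\log Z. \tag{5}
$$

In both sums, the term $l=j$ is at most $N_j$, and each term $l\neq j$ has mean at most $f_lN_l$. Hence

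$$
\mathbb EY\le1+1/F,\qquad\mathbb EZ\le1+1/F. \tag{6}
$$

Jensen's inequality now gives $r_1(S)\ge B^JF/(1+F)$, which proves (4) for $F\le1$.

**Step 4: clusters with $F>1$.** For $k=1,\dots,\lfloor F\rfloor$, let $\ell_k$ be the largest index with $\sum_{l\ge\ell_k}f_l\ge k$. Then

$$
\ell_k\ge j,\qquad\sum_{l>\ell_k}f_l<k,\qquad|S|\ge N_{\ell_1}.
$$

Since every $f_l\le1$, the indices $\ell_k$ are strictly decreasing in $k$.

For $l\ne j$ we have $\mathbb P(x_l\in S\mid\kappa)=f_l/\kappa$. Given $\kappa\ge2k$, a union bound shows that with probability at least $1/2$ no $l>\ell_k$ has $x_l\in S$. In that event

$$
Y\le\frac1{|S|}\sum_{l\le\ell_k}N_l\le\frac{2N_{\ell_k}}{N_{\ell_1}}\le2B^{1-k}.
$$

As $2k\le2J$, we have $\mathbb P(\kappa\ge2k)=1/(2k)$. Therefore

$$
\mathbb P\big(\log(2/Y)\ge(k-1)\log B\big)\ge\frac1{4k}.
$$

Summing these tail bounds and using $\log B\ge8$ yields

$$
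\mathbb E\log_+(2/Y)\ge\log B\sum_{k=2}^{\lfloor F\rfloor}\frac1{4k}\ge2(\log F-1).
$$

By (6), $\mathbb E\log_+(Y/2)\le\mathbb EY/2\le1$ and $\mathbb E\log Z\le\log2$. In particular, $-\mathbb E\log Y\ge2\log F-3-\log2$. Substituting in (5) gives

$$
r_1(S)\ge\frac{B^JF}{2e^{3/2}}\ge\frac{B^JF}9 .\qquad∎
$$

### B.3 Proof of Proposition 4.4

For finite $\alpha\ne1$, use the actions $0,1,\dots,N$ and put $\gamma=N^{-\theta}$. In both constructions below, a member $i$ of a cluster of size $k$ has weight $1$ at action $0$ and weight $k$ at action $i$.

*Case $1<\alpha<\infty$.* Let $\pi_i=(1-\gamma)\mathbf e_0+\gamma\mathbf e_i$. A cluster of size $k$ has radius at least $\gamma^{1/\beta}k=N^{-1/\alpha}k$, so $\mathrm{CL}_\alpha\ge N^\theta$. For $q=\frac12\mathbf e_0+\frac1{2N}\sum_{i\ge1}\mathbf e_i$,

$$
W_\alpha(\pi_i\Vert q)^\beta\le2^\beta+\gamma^\alpha(2N)^\beta=2^{\beta+1}.
$$

Hence $\mathrm{OPT}_\alpha\le2^{1+1/\beta}$.

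*Case $0<\alpha<1$.* Let $\pi_i=\gamma\mathbf e_0+(1-\gamma)\mathbf e_i$. In a cluster of size $k$, we have $W_\alpha^{-\beta}\le\gamma+k^{-\beta}\le2k^{-\beta}$. So $\mathrm{CL}_\alpha\ge2^{-1/\beta}N$. Letting $q\to\mathbf e_0$ gives $\mathrm{OPT}_\alpha\le\gamma^{-\alpha/\beta}=N^\alpha$.

*Case $\alpha=\infty$.* Let $\pi_i=(2^{-i},1-2^{-i})$. If $i$ is the smallest index in $S$, then $\bar\pi_S(1)\le2^{1-i}/|S|$, so $r_\infty(S)\ge|S|/2$. The uniform policy gives $\mathrm{OPT}_\infty\le2$. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 5.2

For $\alpha<1$, assign each policy to one of its most likely actions. In the cluster $S$ of action $a$, both $\pi_i(a)$ and $\bar\pi_S(a)$ are at least $1/d$. Hence $W_\alpha^{-\beta}\ge\pi_i(a)^\alpha\bar\pi_S(a)^\beta\ge1/d$. This gives at most $d$ clusters of radius at most $d^{1/\beta}$.

For $1\le\alpha<\infty$, choose thresholds $1=b_0>b_1>\dots>b_{L+1}>0$ with $b_L/b_{L+1}\ge N$. Let $\ell_i(a)$ be the largest $\ell\le L$ with $\pi_i(a)\le b_\ell$, and apply Lemma 5.1.

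Consider a cluster $S$ and an action $a$ whose smallest label in $S$ is $\ell$. Every $i\in S$ with $\pi_i(a)>0$ satisfies

$$
\pi_i(a)\le b_\ell,\qquad w(a)=\frac{\pi_i(a)}{\bar\pi_S(a)}\le\frac{d\,b_\ell}{b_{\ell+1}}. \tag{7}
$$

For $\ell<L$, the second bound holds because at least $|S|/d$ members give $a$ probability greater than $b_{\ell+1}$. For $\ell=L$, it follows from $w\le N$.

*Case $\alpha=1$.* Set $y_\ell=1/(db_\ell)$ and $b_{\ell+1}=b_\ell e^{-y_\ell}/d$. By (7),

$$
\pi_i(a)\log w(a)\le2\pi_i(a)\log d+1/d .
$$

Summing over $a$ gives $r_1(S)\le ed^2$. Moreover, $y_{\ell+1}=e^{y_\ell}/b_\ell\ge e^{y_\ell}$ and $y_1\ge1$. So $b_L/b_{L+1}\ge e^{y_L}\ge N$ for $L=\log^*N$.

*Case $\alpha>1$.* Set $b_{\ell+1}=\frac12b_\ell^{1+1/\beta}$. By (7), $\pi_i(a)w(a)^\beta\le(2d)^\beta$, so $r_\alpha(S)\le2d^{1+1/\beta}$. For $\ell\ge1$ we have $\log_2(1/b_\ell)\ge(1+1/\beta)^{\ell-1}$. Thus $b_L/b_{L+1}\ge b_L^{-1/\beta}\ge N$ for some $L=O_\alpha(\log\log N)$.

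In both cases, multiplying the radius bound by $dL+1$ finishes the proof. ∎

### C.2 Proof of Proposition 5.3

Fix an integer $J\ge2$. Let $\Gamma(x)=(eJ)^x$ if $\alpha=1$, and $\Gamma(x)=Jx^{1/\beta}$ if $\alpha>1$. For $\pi=(1/x,1-1/x)$,

$$
W_\alpha(\pi\Vert p)\le J\quad\Longrightarrow\quad w(1)\le\Gamma(x). \tag{8}
$$

For $\alpha>1$, this follows from $W_\alpha^\beta\ge w(1)^\beta/x$. For $\alpha=1$, it follows from

$$
\log W_1\ge x^{-1}\log w(1)+\pi(2)\log\pi(2)\ge x^{-1}\log w(1)-1 .
$$

Set $x_1=J$ and $x_{j+1}=\lceil J^2x_j\Gamma(x_j)\rceil$, and suppose $N\ge\sum_{j\le J}x_j$. For $j\le J$, let level $j$ consist of $x_j$ copies of $(1/x_j,1-1/x_j)$. Let all other targets be $(0,1)$. Each level puts total mass $1$ on the first action, so every cluster has $\bar\pi_S(1)\le J/|S|$.

Suppose some partition costs less than $J$. Then it has fewer than $J$ clusters, each of radius less than $J$. By (8), a cluster that meets level $j$ has at most $Jx_j\Gamma(x_j)$ members. For $j<J$, the clusters meeting levels $1,\dots,j$ therefore have fewer than $x_{j+1}$ members in total, and cannot contain all of level $j+1$. So each of the $J$ levels is the lowest level of some cluster, a contradiction. Hence $\mathrm{CL}_\alpha\ge J$, while $\mathrm{OPT}_\alpha\le2$.

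It remains to see how large $J$ can be. We use $x_j\ge J\ge2$.

- For $\alpha>1$, we have $x_{j+1}\le x_j^{5+1/\beta}$. So $\log\log\sum_{j\le J}x_j=O_\alpha(J)$.
- For $\alpha=1$, we have $x_{j+1}\le2x_j^3(ex_j)^{x_j}\le\exp(\exp x_j)$. So $\log^*\sum_{j\le J}x_j=O(J)$.

Taking the largest admissible $J$ proves both claims. ∎

## D Proofs of Section 6

### D.1 Proof of Theorem 6.1

**Step 1: correctness.** Fix $i\in K_j$, and write $\pi=\pi_i$, $p=\bar\pi_{K_j}$ and $\tau=\tau_j$. By definition, $\mathbb E_\pi\min(1,w/\tau)\le\varepsilon/2$. One summand $X=\min(w(A),\tau)R$ lies in $[0,\tau]$ and satisfies

$$
0\le v(\pi)-\mathbb EX\le\pi(w>\tau)\le\varepsilon/2,\qquad\mathbb EX^2\le\mathbb E_\pi\min(w,\tau)\le\tau\varepsilon/2 .
$$

Bernstein's inequality gives

$$
\mathbb P\big(|\widehat v(\pi)-\mathbb EX|>\varepsilon/4\big)\le2\exp\Big(-\frac{n_j\varepsilon^2/16}{\tau\varepsilon+\tau\varepsilon/6}\Big)=2\exp\Big(-\frac{3n_j\varepsilon}{56\tau}\Big)\le\frac\delta N .
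$$

With probability at least $1-\delta$, all errors $\widehat v(\pi_i)-v(\pi_i)$ thus lie in $[-3\varepsilon/4,\varepsilon/4]$. The regret is then at most $\varepsilon$.

Put $\eta=\varepsilon/36$ and $n^*=n^*(\eta)$. Since $M\le\log_2(N+1)$, the sample bound follows once we show

$$
\tau_j\le4n^*+\frac{324}\varepsilon\qquad\text{and}\qquad\tau_j\le\frac{16\,\mathrm{OPT}_\infty\log(e/\varepsilon)}\varepsilon. \tag{9}
$$

For each inequality it suffices to find one step of round $j$ whose score $D_s$ obeys it.

**Step 2: a reference policy from the optimal procedure.** Run a procedure attaining $n^*$ in the bandit where all rewards are Bernoulli$(1/2)$. Let $\mathbb P_0$ be the law of this run, and let $n^*q(a)$ be the expected number of plays of $a$. We claim that every $h:\mathcal A\to[0,1]$ satisfies

$$
n^*\,\mathbb E_qh^2\le\tfrac12\quad\Longrightarrow\quad\max_i\mathbb E_{\pi_i}h-\min_i\mathbb E_{\pi_i}h\le8\eta. \tag{10}
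$$

Let $\mathbb P_\pm$ be the laws of the run with Bernoulli means $\frac12\pm\frac14h(a)$. The chain rule for bandits (Lattimore and Szepesvári, 2020, Lemma 15.1) states that the divergence between two such laws is the sum of the reward divergences, weighted by the expected play counts under the first law. Hence

$$
\mathrm D_{\mathrm{KL}}(\mathbb P_0\Vert\mathbb P_\pm)=-\frac{n^*}2\,\mathbb E_q\log\Big(1-\frac{h^2}4\Big)\le\frac{n^*}6\,\mathbb E_qh^2\le\frac1{12}.
$$

By Pinsker's inequality, both total variation distances are below $1/4$. Under $\mathbb P_0$, the output is therefore $\eta$-optimal for each of the two perturbed bandits with probability greater than $1/2$. So some target $\pi$ is $\eta$-optimal for both, which means

$$
\max_i\mathbb E_{\pi_i}h-4\eta\le\mathbb E_\pi h\le\min_i\mathbb E_{\pi_i}h+4\eta .
$$

This proves (10).

**Step 3: the first bound in (9).** Let $t=8/\varepsilon$ and $\tau=4n^*+324/\varepsilon$. Apply Lemma 4.1 with this $q$ and $g(x)=\mathbf 1\{x<1/t\}$. It gives a step at which $\pi=\pi_{i_s}$ and $p=\bar\pi_{S_s}$ satisfy $\pi(q>tp)\le\varepsilon/4$.

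Define $h=\min(1,w/\tau)\mathbf 1\{q\le tp\}$ on the support of $\pi$, and $h=0$ elsewhere. Put $b=\mathbb E_\pi h$. Since $ph\le\pi/\tau$, we have $\mathbb E_ph^2\le b/\tau$.

Suppose $b>\varepsilon/4$, and set $\tilde h=h\sqrt{\varepsilon/(4b)}$. This function takes values in $[0,1]$ and satisfies

$$
\mathbb E_p\tilde h^2\le\frac\varepsilon{4\tau}\le\eta^2,\qquad n^*\mathbb E_q\tilde h^2\le n^*t\,\mathbb E_p\tilde h^2\le\frac{2n^*}\tau\le\frac12 .
$$

Since $p$ is a mixture of targets, (10) and the Cauchy–Schwarz inequality give

$$
\mathbb E_\pi\tilde h\le\mathbb E_p\tilde h+8\eta\le9\eta=\varepsilon/4 .
$$

But $\mathbb E_\pi\tilde h=\sqrt{b\varepsilon/4}>\varepsilon/4$, a contradiction. Hence $b\le\varepsilon/4$, and

$$
\mathbb E_\pi\min(1,w/\tau)\le b+\pi(q>tp)\le\varepsilon/2 .
$$

This shows $D_s\le\tau$.

**Step 4: the second bound in (9).** Now let $q=\max_i\pi_i/\mathrm{OPT}_\infty$. Put $\lambda=\log(e/\varepsilon)\ge1$, $c=\varepsilon/(16\lambda)$ and $\tau=\mathrm{OPT}_\infty/c$. For $g(x)=\min(1,c/x)$, we have $\min(1,w/\tau)\le g(p/q)$ at every step. Also

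$$
\int_0^1g=c\big(1+\log(1/c)\big)=c\big(\lambda+\log(16\lambda)\big)\le4c\lambda=\varepsilon/4 .
$$

Lemma 4.1 therefore gives a step with $D_s\le\tau$. ∎

### D.2 Proof of Proposition 6.2

**(a)** Let $\pi_i=(1-2\varepsilon)\mathbf e_0+2\varepsilon\mathbf e_i$ for $i=1,\dots,N$. Median elimination finds a $\xi$-optimal action among $N$ with probability at least $3/4$, using $O(N/\xi^2)$ samples (Even-Dar et al., 2006). Applied to the actions $1,\dots,N$ with $\xi=1/72$, it gives $n^*(\varepsilon/36)=O(N)$.

Now run a procedure that draws $n$ actions from mixtures of the targets, in the bandit where all rewards are zero. Let $U$ consist of the nonzero actions played and the index of the output. Every mixture gives action $0$ probability $1-2\varepsilon$, so $\mathbb E|U|\le2\varepsilon n+1$. Hence some $i$ has $\mathbb P(i\in U)\le(2\varepsilon n+1)/N$.

Change the reward of action $i$ to $1$, keeping the same randomness. On the event $i\notin U$ the run is unchanged, and its regret is $2\varepsilon$. Success with probability $3/4$ thus requires $2\varepsilon n+1\ge3N/4$. Since $N\ge2$, this gives $n\ge N/(8\varepsilon)$.

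**(b)** Let $\gamma=\varepsilon/72$. Take $\pi_i=(1-\gamma)\mathbf e_0+\gamma\mathbf e_i$ for $i<N$, and $\pi_N=\mathbf e_N$. In any bandit, the first $N-1$ values differ by at most $\gamma$. Estimating $v(\pi_1)$ and $v(\pi_N)$ to accuracy $\gamma/2$ and choosing the larger estimate gives regret at most $2\gamma$. By Hoeffding's inequality, $n^*(\varepsilon/36)=O(\varepsilon^{-2})$.

Let action $0$ pay $0$ and all other actions pay $1$. Every target other than $\pi_N$ then has regret $1-\gamma>\varepsilon$. Fix a clustering and sample sizes with $n=\sum_jn_j\le\gamma N/4$.

Some cluster satisfies $|K_j|/n_j\ge N/n\ge2$. Its first sample is an action $i\in K_j\setminus\{N\}$ with probability at least $\gamma(|K_j|-1)/|K_j|\ge\gamma/2$. This action has weight $|K_j|$ for $\pi_i$, so the unclipped estimate of $v(\pi_i)$ is then at least $N/n$.

The unclipped estimate of $v(\pi_N)$ is nonnegative with mean $1$. By Markov's inequality, it reaches $N/n$ with probability at most $n/N\le\gamma/4$. So with probability at least $\gamma/4=\varepsilon/288$, the selected policy is not $\pi_N$.

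Finally, any mixture $q$ of these targets gives some $\pi_i$ with $i<N$ a coefficient at most $1/(N-1)$. For this policy $W_2(\pi_i\Vert q)\ge\gamma^2/q(i)\ge\gamma(N-1)$, as claimed after the proposition. ∎
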